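# The Architecture Selected by Motion Invariance in Videos with Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betti, Gori and Melacci learn visual features by minimizing a cognitive action that rewards information and penalizes change along the optical flow. They fix a convolutional architecture in advance. We instead allow all nonlinear features in the steady-state softmax form of their action, and ask which architecture it selects. Suppose that the appearance around a moving pixel is generated by independent sources with a common logarithmic Sobolev constant. We prove that every local minimum with $n$ symbols is within $\varepsilon$ of a function of $\mathrm{poly}(1/\varepsilon)$ individual sources and at most $n-1$ pooling units. Each unit sums the slowest nonlinear functions of the slowest remaining sources. The bounds do not depend on the number of sources. For convolutional mixtures of identical scalar sources, this is a two-layer convolutional network. For reversible Gaussian video, every local minimum of a network of any depth depends exactly on at most $n-1$ linear filters. For a non-Gaussian video with two symbols, in a range of multipliers, every local minimum needs the second layer: a single layer would require a number of filters proportional to the number of pixels.

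## 1. Introduction

A variational theory of vision should explain the form of a visual system as well as its weights. Linear filters, a pointwise nonlinearity and pooling have been the standard model since Hubel and Wiesel [2], and convolutional networks use the same ingredients. One would like to obtain them from a principle.

Betti, Gori and Melacci [1] propose such a principle. A pixel should emit informative symbols, and these should remain constant as the pixel moves. They argue that motion invariance is the reason for hierarchical architectures. Their analysis, however, restricts the features to linear convolutions before the action is minimized, and the layers are then stacked by hand. It leaves open what the action would select if the features were free.

We answer this question for videos with independent sources. The action is non-convex and its minima have no closed form. Still, the entropy of the symbols depends on only $n-1$ averages, so it can stabilize only $n-1$ directions of variation. We show that the variations obtained by resampling weakly influential sources must all lie close to these directions. This forces such sources to act through $n-1$ sums.

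The closest results in learning theory concern objectives that reduce to an eigenvalue problem. Slow Feature Analysis [3] is solved for independent sources in [4], where the slowest functions used below already appear. Klindt, LeCun and Balestriero [5] identify the global and nearly global optima of a related objective for Gaussian sources. Torralba and Weiss [6] show that, for certain augmentations, a contrastive loss is minimized by a shallow convolutional network with sinusoidal filters. Our results concern a nonlinear Euler–Lagrange equation, non-Gaussian sources, and all local minima.

The counting of unstable directions comes from Gaussian isoperimetry [7, 8]. Heilman and Tarter [9] use it to prove that maximally noise-stable Gaussian partitions into $n$ sets are $(n-1)$-dimensional, and [10] extends this to near-maximizers. Tsikouras et al. [11] use an identity between derivatives in weights and biases to find low-rank structure in supervised networks with Gaussian input. All these arguments rely on translations of Gaussian space. Our main new step is a substitute for translations on general product spaces.

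We also use hypercontractivity, as in junta theorems [12, 13], and a Gaussian comparison in the spirit of [14]. Such tools give the existence of nearly optimal low-dimensional solutions to related problems [15]. Here we obtain the form of every stable solution.

Section 2 poses the questions and Section 3 summarizes the results. Section 4 defines the model. Section 5 proves the structure theorem, and Section 6 translates it into networks. Section 7 returns to the questions. Two longer proofs are in the appendices.

## 2. Inquiring about the architecture

**Q1.** *Why filtering, a pointwise nonlinearity, and pooling?* A small motion term does not imply this form. For independent Gaussian sources of equal speed, the function $d^{-1/2}\sum_j s_{2j-1}s_{2j}$ has a bounded motion term. Yet for large $d$ it is nearly uncorrelated with every function of a few linear filters. An explanation has to use optimality.

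**Q2.** *Can a soft penalty produce exact invariance?* The motion term has a finite weight. One might therefore expect the features to retain a small dependence on every factor of variation.

**Q3.** *When is a hierarchy needed?* This is part of the sixth question of [1]. We ask for environments in which the action forces a second layer, and for environments in which it does not.

**Q4.** *Can shuffled frames reveal the right architecture?* This sharpens the third question of [1].

## 3. Main results

Let $\mathrm C(x,t)$ be the video and $v$ its optical flow. Follow a pixel along $\dot x=v(x,t)$, and let $u(t)=\mathrm C(x(t)+\cdot\,,t)$ be the patch around it. The patch may cover the whole retina. The pixel emits one of $n$ symbols with probabilities $\sigma(A(u))$, where $\sigma$ is the softmax. In [1] the activation $A$ is linear in $u$. Here it is arbitrary.

Suppose that $u$ is generated by independent sources $s_1,\dots,s_d$, under the hypotheses of Section 4. Theorem 1 shows that every local minimum satisfies

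$$
A\approx\Psi\Big(s_K,\ \sum_j e_{1j}(s_j),\ \dots,\ \sum_j e_{kj}(s_j)\Big),\qquad k\le n-1 .
$$

The size of the set $K$ is polynomial in the inverse accuracy and independent of $d$. The functions $e_{ij}$ are among the slowest ones available outside $K$. Any source outside $K$ that is appreciably faster is ignored exactly. With a positive parsimony term, the approximation also holds for every feature of nearly minimal action, whichever network computes it.

Two further theorems show when the second layer is used. For reversible Gaussian video it is not used (Theorem 2). For identical sources, two symbols and multipliers near the onset of learning, the answer depends on the slowest function of a source, assumed to have zero skewness. If its kurtosis exceeds 3, all sources are pooled. If it is below 3, one source dominates (Theorem 3).

## 4. Driving principles

As in [1], averages over the video are treated as expectations. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$.

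**Motion invariance.** Along a trajectory, the material derivative $\partial_tA+v\cdot\nabla_xA$ equals $\frac d{dt}A(u(t))$. We make the usual assumption of nonlinear source separation.

> **(H1)** The patch is $u=g(s_1,\dots,s_d)$, where $g$ is a diffeomorphism onto its image. The sources $s_j(t)$ are independent, stationary and differentiable in time, and $\mathbb E[\dot s_j\mid s_j]=0$.

A source may take values in a Euclidean space or a manifold. The last condition holds for time-reversible sources. It also holds for every stationary scalar source, since $\mathbb E[\phi'(s_j)\dot s_j]=0$ for all test functions $\phi$.

We regard $A$ as a function of $s$. Let $\mu_j$ be the law of $s_j$, and let $\Gamma_j=\mathbb E[\dot s_j\dot s_j^\top\mid s_j]$. With multiplier $\lambda_M>0$, the motion term is

$$
\mathcal E(A)=\lambda_M\,\mathbb E\Big|\frac{dA}{dt}\Big|^2=\lambda_M\sum_j\mathbb E\operatorname{tr}\big(\nabla_jA\,\Gamma_j\,\nabla_jA^\top\big)=\langle A,HA\rangle,\qquad H=\sum_jH_j ,
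$$

where $H_j$ acts on $s_j$ alone.

> **(H2)** The form of each source is closable, and the associated self-adjoint operator $H_j$ has discrete spectrum. There is $\rho>0$ such that, for every $j$ and every $f(s_j)$ with $\|f\|=1$, we have $\mathbb E[f^2\log f^2]\le\frac2\rho\,\mathcal E(f)$.

This covers scalar sources with $\Gamma_j$ bounded below whose densities are uniformly log-concave up to a bounded factor. It also covers smooth nondegenerate sources on compact connected manifolds. The *rate* $\lambda_j\ge\rho$ of a source is the first nonzero eigenvalue of $H_j$. A corresponding eigenfunction is a *slowest function*.

Let $\mathbb E_j$ average over $s_j$. We use the following standard consequences of (H2), valid on every finite product of copies of the sources [16, Chapters 4–5]. The semigroup $P_t=e^{-tH}$ is Markov, and

$$
\rho\operatorname{Var}F\le\rho\sum_j\|F-\mathbb E_jF\|^2\le\mathcal E(F),\qquad \|P_tF\|_p\le\|F\|\ \text{ if } e^{2\rho t}\ge p-1. \tag{1}
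$$

**Information and parsimony.** With the quadratic entropies of [1], the action is

$$
\mathcal A(A)=\frac12\big|\mathbb E\,\sigma(A)\big|^2-\frac{\lambda_C}2\,\mathbb E|\sigma(A)|^2+\frac{\lambda_P}2\,\mathbb E|A|^2+\frac12\mathcal E(A), \tag{2}
$$

where $\lambda_C,\lambda_P\ge0$. This is the softmax action of [1] with two simplifications. The features are constant in time, so the kinetic terms vanish. We also keep only the parsimony term of order zero. For a linear $A$ on a white patch, it is the squared norm of the filters.

The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $n$, $\rho$, upper bounds for $\lambda_C$ and $\lambda_P$, and the exponent of any $L^p$ norm involved. They never depend on $d$.

**Stable states.** Given $A$, put $\pi=\mathbb E\,\sigma(A)$ and

$$
W(a)=\pi\cdot\sigma(a)-\frac{\lambda_C}2|\sigma(a)|^2+\frac{\lambda_P}2|a|^2,\qquad J=H+\nabla^2W(A).
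$$

The second and third derivatives of $W$ are $O(1)$, and so is $\nabla W(a)-\lambda_Pa$. The first and second variations of (2) are

$$
\xi=HA+\nabla W(A),\qquad \mathcal Q(\psi)=\langle\psi,J\psi\rangle+\big|\mathbb E[\sigma'(A)\psi]\big|^2 . \tag{3}
$$

We call $A$ in the domain of $H$ *stable* if $\xi=0$ and $\mathcal Q\ge0$. Every local minimum is stable. We call $A$ *$\theta$-stable* if $\mathcal E(\xi)\le\theta^2$ and $\mathcal Q(\psi)\ge-\theta\|\psi\|^2$ for all $\psi$.

**Proposition 1.** *Assume (H1), (H2) and $\lambda_P>0$. Then $\mathcal A$ has a minimum. If $\mathcal A(A_0)\le\min\mathcal A+\varepsilon^2$ with $0<\varepsilon\le1$, there is an $O(\varepsilon)$-stable $A$ with $\|A-A_0\|^2\le2\varepsilon$.*

*Proof.* The action is coercive on the domain of $\mathcal E$, which embeds compactly in $L^2$. Hence it has a minimum. For the same reason $\mathcal A+\frac\varepsilon2\|\cdot-A_0\|^2$ has a minimizer $A$.

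Comparison with $A_0$ gives the distance bound and $\mathcal A(A)\le\mathcal A(A_0)\le\mathcal A(0)+1$. Thus $\mathcal E(A)$ and $\mathcal E(A_0)$ are $O(1)$. Minimality gives $\xi=\varepsilon(A_0-A)$ and $\mathcal Q(\psi)\ge-\varepsilon\|\psi\|^2$. ∎

## 5. Laws of stable features

The *influence* of source $j$ is $\iota_j=\|A-\mathbb E_jA\|$. We fix $c=1/108$, an exponent we have not tried to optimize.

**Theorem 1.** *Assume (H1) and (H2). There is a constant $M$, depending only on $n$, $\rho$ and upper bounds for $\lambda_C,\lambda_P$, with the following property. Let $0<\theta<1$, let $A$ be $\theta$-stable, and put*

$$
K=\{j:\iota_j>\theta\},\qquad \lambda_*=\min_{j\notin K}\lambda_j .
$$

*(i) We have $|K|\le M\theta^{-2}$.*

*(ii) There are $k\le n-1$ orthonormal sums $\ell_i=\sum_{j\notin K}e_{ij}(s_j)$ and a function $\Psi$ such that*

$$
\|A-\Psi(s_K,\ell_1,\dots,\ell_k)\|\le M\theta^{c}.
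$$

*Each $e_{ij}$ is a combination of eigenfunctions of $H_j$ with eigenvalues in $[\lambda_*,\lambda_*+M\sqrt\theta]$, and $\Psi$ is $\theta^{-2c}$-Lipschitz in $\ell$.*

*(iii) If $A$ is stable, it does not depend on any source $j\notin K$ with $\lambda_j>\lambda_*+M\theta$.*

If $K$ contains all the sources, (ii) and (iii) are trivial. Throughout the section $A$ is $\theta$-stable. For a stable state the lemmas hold with $\theta=0$.

**Integrability.** We first bound higher moments of solutions independently of $d$.

**Lemma 1.** *On a finite product of sources, suppose that $|HF|\le\Lambda|F|+b$ pointwise, with $0\le b\in L^2$. Then for every $t>0$*

$$
|F|\le e^{\Lambda t}\Big(P_t|F|+\int_0^tP_rb\,dr\Big). \tag{4}
$$

*In particular, if $\Lambda\lesssim1$ and $p<\infty$, then $|F|\le F_1+F_2$ with $F_1,F_2\ge0$, $\|F_1\|_p\lesssim\|F\|$ and $\|F_2\|\lesssim\|b\|$.*

*Proof.* For $0\le\tau\le t$ we have $F=P_{t-\tau}F+\int_0^{t-\tau}P_rHF\,dr$. Take absolute values and apply $P_\tau$. Then $w(\tau)=P_\tau|F|$ satisfies

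$$
w(\tau)\le w(t)+\int_\tau^t\big(\Lambda w(r)+P_rb\big)\,dr .
$$

Pair with a nonnegative test function and apply Gronwall's inequality backwards in $\tau$. This gives (4). The last claim follows from (1). ∎

**Lemma 2.** *We have $\sum_j\iota_j^2\lesssim1$. For every $B>0$ we have $\|(|A-\mathbb EA|-B)_+\|\lesssim B^{-1}+\theta$.*

*Proof.* Let a bar denote subtraction of the mean. By (3), $(H+\lambda_P)\bar A=\bar\xi+O(1)$ pointwise, and $\|\bar\xi\|\lesssim\theta$ by (1). Pairing with $\bar A$ gives $\mathcal E(A)\lesssim\|\bar A\|\lesssim\mathcal E(A)^{1/2}$. So $\mathcal E(A)\lesssim1$, and (1) gives the first claim.

By (4), $|\bar A|\le F_1+F_2$ with $\|F_1\|_4\lesssim1$ and $\|F_2\|\lesssim\theta$. The second claim follows from $(F_1+F_2-B)_+\le F_1^2/B+F_2$. ∎

**Resampling.** Let $y$ be an independent copy of $s_j$, and let $s^{j\to y}$ be $s$ with $s_j$ replaced by $y$. Define

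$$
\Delta_jA(s,y)=A(s^{j\to y})-\mathbb E_jA(s).
$$

This function has norm $\iota_j$ and mean zero in $y$. Below, $J$ acts on $s$, and $H_j^y$ is $H_j$ acting on $y$.

**Lemma 3.** *We have*

$$
(J+H_j^y)\,\Delta_jA=R_j,\qquad \|R_j\|\lesssim\iota_j^2+\|\xi-\mathbb E_j\xi\|. \tag{5}
$$

*Proof.* Put $Z=A(s^{j\to y})-A(s)$ and $\zeta=\xi(s^{j\to y})-\xi(s)$. Their norms are $\sqrt2\,\iota_j$ and $\sqrt2\,\|\xi-\mathbb E_j\xi\|$. The operator $H+H_j^y$ commutes with the exchange of $s_j$ and $y$. Subtracting two copies of the first equation in (3) therefore gives

$$
(H+H_j^y)Z=\zeta-\big(\nabla W(A+Z)-\nabla W(A)\big).
$$

Apply Lemma 1 on the product that includes $y$. We get $|Z|\le F_1+F_2$ with $\|F_1\|_4\lesssim\iota_j$ and $\|F_2\|\lesssim\|\zeta\|$. Taylor's formula now gives

$$
|(J+H_j^y)Z|\lesssim|\zeta|+\min(|Z|,|Z|^2)\le|\zeta|+4F_1^2+2F_2 .
$$

Finally, $\Delta_jA$ is obtained from $Z$ by subtracting the mean in $y$. This is an orthogonal projection that commutes with $J+H_j^y$. ∎

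On functions with mean zero in $y$ we have $H_j^y\ge\rho$. So when $\iota_j$ is small, (5) places $\Delta_jA$ near the negative eigenspaces of $J$. Stability restricts these eigenspaces.

**Lemma 4.** *The operator $J$ has at most $n-1$ eigenvalues below $-\theta$, counted with multiplicity. Its lowest eigenvalue $-\kappa$ satisfies $|\kappa|\lesssim1$ and*

$$
\kappa\le\lambda_j+O(\iota_j)+\theta\qquad\text{for every } j. \tag{6}
$$

*Proof.* The coordinates of $\mathbb E[\sigma'(A)\psi]$ sum to zero. Hence every space of dimension $n$ contains a nonzero $\psi$ with $\mathcal Q(\psi)=\langle\psi,J\psi\rangle$. This proves the first claim. Since $H$ has lowest eigenvalue zero, $|\kappa|\le\sup\|\nabla^2W\|$.

For (6) we may assume $\lambda_j\le\kappa$. A normalized slowest function $f_j$ then has $\|f_j\|_4\lesssim1$. Put $J_j=H+\nabla^2W(\mathbb E_jA)$. By the Cauchy–Schwarz inequality,

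$$
|\langle\psi,(J-J_j)\psi\rangle|\lesssim\iota_j\|\psi\|_4^2 .
$$

By Lemma 1, normalized lowest eigenfunctions of $J$ and $J_j$ have bounded $L^4$ norms. Testing $J_j$ on that of $J$ shows that the lowest eigenvalue of $J_j$ is at most $-\kappa+O(\iota_j)$.

The potential of $J_j$ does not involve $s_j$, so a normalized lowest eigenfunction $\eta$ of $J_j$ is independent of $s_j$. The unit vector $\psi=f_j(s_j)\eta$ then satisfies

$$
\langle\psi,J\psi\rangle\le\lambda_j-\kappa+O(\iota_j),\qquad
\mathbb E[\sigma'(A)\psi]=\mathbb E\big[(\sigma'(A)-\sigma'(\mathbb E_jA))\psi\big]=O(\iota_j).
$$

Since $\iota_j\lesssim1$, the inequality $\mathcal Q(\psi)\ge-\theta$ gives (6). ∎

**From differences to sums.** Let $\mathcal H=\bigoplus_{j\notin K}L^2_0(\mu_j)$, where $L_0^2$ denotes functions of mean zero. We regard $\Delta F=(\Delta_jF)_{j\notin K}$ as an element of $L^2\otimes\mathcal H$. It plays the role of a gradient. The next lemma shows that a function whose gradient has nearly low rank nearly depends on a few sums.

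**Lemma 5.** *Let $e_1,\dots,e_k\in\mathcal H$ be orthonormal, with $k<n$, and let $P$ project onto their span. Suppose that their components satisfy $\|e_{ij}\|\le\tau\le1$ and $\|e_{ij}\|_4\lesssim\|e_{ij}\|$. Put $\ell_i=\sum_je_{ij}(s_j)$ and $\beta=\tau^{1/18}$.*

*On an extension of the probability space there is a standard Gaussian vector $G\in\mathbb R^k$, independent of $s_K$, with $\|G-\ell\|\lesssim\beta$. Moreover, for every $F\in L^2$ there is a function $\chi(s_K,z)$ such that $\|\nabla_z\chi(s_K,G)\|\le\|\Delta F\|$ and*

$$
\|F-\chi(s_K,G)\|\le\|(1-P)\Delta F\|+O(\beta^{1/3})\|\Delta F\| .
$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Part (i) follows from Lemma 2. Applying (6) to a slowest source outside $K$ gives

$$
\kappa\le\lambda_*+O(\theta). \tag{7}
$$

For (iii), pair (5) with $\Delta_jA$. Since $\xi=0$, we get $(\lambda_j-\kappa)\iota_j^2\lesssim\iota_j^3$. Thus $0<\iota_j\le\theta$ implies $\lambda_j\le\lambda_*+O(\theta)$.

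For (ii) we may assume $\theta\le\rho/2$, since otherwise $\Psi=\mathbb EA$ works. Let $\Pi$ be the spectral projection of $J$ on $(-\infty,-\theta)$, and let $\Pi_j$ be that of $H_j$ on $(0,\kappa+\sqrt\theta]$.

Consider a joint eigenfunction of $J$ and $H_j^y$ that has mean zero in $y$ and is orthogonal to the range of $\Pi\otimes\Pi_j$. Either its eigenvalue for $J$ is at least $-\theta$, or its eigenvalue for $H_j^y$ exceeds $\kappa+\sqrt\theta$. In both cases the two eigenvalues sum to at least $\min(\rho/2,\sqrt\theta)$. Put $\tilde\Delta_j=(\Pi\otimes\Pi_j)\Delta_jA$. Lemmas 2 and 3 and (1) give

$$
\|\Delta A-\tilde\Delta\|^2\lesssim\frac1\theta\sum_{j\notin K}\big(\iota_j^4+\|\xi-\mathbb E_j\xi\|^2\big)\lesssim\theta .
$$

By Lemma 4, $\tilde\Delta$ has rank at most $n-1$. Write its singular value decomposition as $\sum_i\alpha_i\,\eta_i\otimes e_i$, and keep the $e_i$ with $\alpha_i\ge\sqrt\theta$. If $P$ projects onto their span, then $\|(1-P)\Delta A\|\lesssim\sqrt\theta$.

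Since $\alpha_ie_{ij}=\langle\eta_i,\tilde\Delta_j\rangle$, we have $\|e_{ij}\|\le\iota_j/\alpha_i\le\sqrt\theta$, and $e_{ij}$ lies in the range of $\Pi_j$. By (7) its eigenvalues lie in the stated interval. Writing $e_{ij}=P_t(e^{tH_j}e_{ij})$ and using (1) gives $\|e_{ij}\|_4\lesssim\|e_{ij}\|$.

Apply Lemma 5 with $\tau=\sqrt\theta$, and put $\varepsilon=\beta^{1/3}=\theta^c$. Then $\|A-\chi(s_K,G)\|\lesssim\varepsilon$. It remains to replace $G$ by $\ell$.

Let $T$ be the nearest-point projection onto the ball of radius $1/\varepsilon$ about $\mathbb EA$. It is 1-Lipschitz, so Lemma 2 gives $\|A-T\chi(s_K,G)\|\lesssim\varepsilon$. Let $\Psi$ be the result of applying the Ornstein–Uhlenbeck semigroup in $z$ to $T\chi$ for time $\varepsilon^2$. The Hermite expansion gives

$$
\|\Psi(s_K,G)-T\chi(s_K,G)\|\le\varepsilon\|\nabla_z(T\chi)\|\lesssim\varepsilon .
$$

By Mehler's formula, $\Psi$ is $\varepsilon^{-2}$-Lipschitz in $z$. Replacing $G$ by $\ell$ therefore costs $O(\varepsilon^{-2}\beta)=O(\varepsilon)$. ∎

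## 6. Neural interpretation

**Two convolutional layers.** Let the retina be a periodic grid of $d$ pixels. Suppose that the patch is a sum of translates of one texture element, whose amplitudes $s_j$ are identically distributed scalar sources. Suppose also that this convolution has an inverse filter $\varphi$, and that the slowest function $f$ is unique up to sign, as it is for a nondegenerate source on an interval.

For small $\theta$, the interval in Theorem 1 contains only the first eigenvalue. Hence $e_{ij}=w_{ij}f$ for some weights $w_{ij}$, and at pixel $x$ the sums are

$$
\ell_i(x,t)=\sum_jw_{ij}\,f\big((\varphi*\mathrm C)(x+j,t)\big),\qquad i\le n-1. \tag{8}
$$

This is a convolution, followed by one shared activation function and a second convolution with at most $n-1$ channels. The readout $\Psi$ also receives the first layer at the $|K|$ exceptional offsets.

**Gaussian video.** If $u(t)$ is a stationary, time-reversible Gaussian process, then $u$ and $\dot u$ are independent. In this case an exact result holds inside any given network. Its proof combines the count of [8, 9] with the identity between weights and biases of [11].

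**Theorem 2.** *Suppose that, after whitening, $u\sim N(0,I)$ and $\lambda_M\mathbb E[\dot u\dot u^\top\mid u]=D$ is a constant positive definite matrix. Let $A(u)=\mathcal N(\varphi u+b_0)$, where $\mathcal N$ is any Lipschitz map, for example a ReLU network of any width and depth. Suppose that the first-layer weights and biases $(\varphi,b_0)$ are a local minimum of (2). Then*

$$
A(u)=\Psi(w_1\cdot u,\dots,w_k\cdot u),\qquad k\le n-1,
$$

*where $w_1,\dots,w_k$ are orthonormal eigenvectors for the $k$ smallest eigenvalues of $D$.*

*Proof.* Replacing $u$ by $Bu+b$ only changes the first layer. So $(I,0)$ is a local minimum of $a(B,b)=\mathcal A(A(B\,\cdot+b))$. We can compute $a$ by evaluating the action of $A$ under $N(b,BB^\top)$, with $D$ replaced by $BDB^\top$. In particular $a$ is smooth near $(I,0)$. Define

$$
S=\mathbb E[\nabla A^\top\nabla A],\qquad R=\mathbb E[\sigma(A)u^\top],\qquad
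T=\mathbb E\Big[(uu^\top-I)\Big(\tfrac12\operatorname{tr}(\nabla A\,D\,\nabla A^\top)+W(A)\Big)\Big].
$$

Differentiating the Gaussian density at $(I,0)$ gives

$$
\nabla_Ba=SD+T=0,\qquad \nabla_b^2a=T+R^\top R\succeq0 .
$$

Since $T$ is symmetric, $S$ and $D$ commute, and $0\preceq SD\preceq R^\top R$. The rows of $R$ sum to zero, so $S$ has rank at most $n-1$.

Diagonalize $S$ and $D$ together, with eigenvalues $S_i$ and $D_i$. A rotation by an angle $t$ in the plane $(i,j)$ changes $a$ by $\frac12(S_i-S_j)(D_j-D_i)\sin^2t$. Hence $S_i>0=S_j$ implies $D_i\le D_j$. Finally, $A$ is constant along every direction with $S_j=0$. ∎

**The onset of hierarchy.** Take $n=2$ and $\lambda_C=1$, with identically distributed sources of rate $\lambda$. The state $A=0$ becomes unstable when $\lambda+\lambda_P<1/4$. We describe all stable states in a window below this threshold whose width is independent of $d$. From here on, the implied constants depend only on the common source and $\lambda_M$.

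**Theorem 3.** *Assume (H1) and (H2), with identically distributed sources, $n=2$ and $\lambda_C=1$. Suppose that $\lambda<1/4$ is a simple eigenvalue of $H_1$, and that its normalized eigenfunction satisfies $\mathbb Ef^3=0$ and $\mathbb Ef^4\ne3$. There is $\delta_0>0$ such that the following holds for all $d\ge2$ and $\lambda_P=\frac14-\lambda-\delta$ with $0<\delta\le\delta_0$.*

*Every stable state has the form $A=(a,-a)$. The coefficients $b_j=\mathbb E[af(s_j)]$ satisfy*

$$
\Big\|a-\sum_jb_jf(s_j)\Big\|\lesssim\delta,\qquad \delta\lesssim|b|^2\lesssim\delta . \tag{9}
$$

*(i) If $\mathbb Ef^4>3$, then $|b_j|=|b|\,d^{-1/2}(1+O(\sqrt\delta))$ for every $j$. Moreover, $\|a-\Psi(\sum_jw_jf(s_j))\|\lesssim d^{-c/2}$ for some weights $w_j$ and some $\Psi$.*

*(ii) If $\mathbb Ef^4<3$, then $b_j^2\ge(1-O(\delta))|b|^2$ for some $j$.*

*Proof.* See Appendix B. ∎

The role of the kurtosis is familiar from independent component analysis [17]. Here it governs the full nonlinear action, uniformly in $d$.

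For an example, let $u=s$, and let each source have law $N(0,1)$ and

$$
\Gamma(s)=\frac{3+s^2}{1+3s^2}. \tag{10}
$$

Such a source is $s=h(z)$, where $h'=\sqrt{\Gamma(h)}$ and $z$ is a particle of unit mass and temperature, in equilibrium in the potential that makes $s$ Gaussian. Since $\Gamma\ge1/3$, hypothesis (H2) holds.

Direct differentiation gives $H_1(s+s^3)=\lambda_M(s+s^3)$. This eigenfunction has a single zero. By Sturm–Liouville theory, $\lambda=\lambda_M$ is simple and $f=(s+s^3)/\sqrt{22}$. We have $\mathbb Ef^3=0$ and $\mathbb Ef^4=14868/484>3$.

**Corollary 1.** *Consider the video (10), with $\lambda_M<1/4$ and the multipliers of Theorem 3, and fix a sufficiently small $\delta$. Every stable state is approximated by (8), with one filter in each layer, with relative error tending to zero as $d\to\infty$. Every function of at most $d/32$ linear filters has error at least $\|a\|/4$.*

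*Proof.* The first claim is Theorem 3(i) together with (9). For the second, let $P$ project $\mathbb R^d$ onto the span of the filters. The best approximation is $\hat a=\mathbb E[a\mid Ps]$.

Let $h_3$ be the normalized third Hermite polynomial, and put $h=\sum_jb_jh_3(s_j)/|b|$, which has norm one. By (9),

$$
\langle a,h\rangle\ge\big(\sqrt{6/22}-O(\sqrt\delta)\big)\|a\|\ge\|a\|/2 .
$$

Conditioning on $Ps$ acts as $P^{\otimes3}$ on Hermite polynomials of degree three. Hence

$$
\|\mathbb E[h\mid Ps]\|^2=\sum_{i,j}\frac{b_ib_j}{|b|^2}P_{ij}^3\le\frac2d\sum_{i,j}P_{ij}^2\le\frac1{16}.
$$

Therefore $\|a-\hat a\|\ge\langle a-\hat a,h\rangle\ge\|a\|/4$. ∎

## 7. The architecture in the light of the theory

**Q1.** *Why filtering, a pointwise nonlinearity, and pooling?* Under (H1) and (H2), stability forces weakly influential sources to act through sums, up to a small error. In (8) the filter separates the sources, and the activation function is the slowest function of a source. The size of the alphabet bounds the number of pooling units.

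**Q2.** *Can a soft penalty produce exact invariance?* Yes. By Theorem 1(iii), with a bounded number of exceptions, a stable feature ignores every source that is not nearly as slow as the slowest remaining one. In the Gaussian setting of Theorem 2 there are no exceptions.

**Q3.** *When is a hierarchy needed?* For reversible Gaussian video, one bank of $n-1$ filters and a pixelwise readout express every local minimum. In the regime of Theorem 3, a heavy-tailed slowest function forces all the sources to be pooled. Corollary 1 gives a video for which a narrow single layer cannot imitate this.

**Q4.** *Can shuffled frames reveal the right architecture?* Not in general. Each frame of (10) is Gaussian white noise, and so is each frame of a Gaussian video with constant $\Gamma$. With two symbols, local minima for the Gaussian video use at most one linear filter. Those for (10), in the regime of Corollary 1, require more than $d/32$ linear filters or a second layer.

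## Conclusion

For independent sources satisfying a logarithmic Sobolev inequality, motion invariance and information determine the form of all stable features, with bounds independent of the size of the retina. For convolutional textures this form is a two-layer network.

The results have clear limits. Independence excludes deformations that drive all the sources together. We describe steady states and do not prove that the learning dynamics of [1] reach them. Our constants grow exponentially in $1/\rho$. The necessity of the second layer is proved only for two symbols near the onset of learning, and we have not shown that the bound $n-1$ is attained for $n\ge3$.

## Appendix A. Functions with nearly low-rank differences

We prove Lemma 5. For $k=0$ it is the first inequality in (1), applied with $s_K$ fixed. Assume $k\ge1$.

**Coupling.** Put $X_j=(e_{ij}(s_j))_{i\le k}$. The weights $\mathbb E|X_j|^2$ are at most $k\tau^2\le k\beta^2$ and sum to $k$. Group the indices greedily into $O(\beta^{-2})$ blocks, each of weight $O(\beta^2)$. Let $\ell^B=\sum_{j\in B}X_j$ have covariance $\Sigma_B$. Then

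$$
\sum_B\Sigma_B=I,\qquad \|\Sigma_B\|\lesssim\beta^2,\qquad \sum_{j\in B}\mathbb E|X_j|^3\lesssim\tau,\qquad \mathbb E|\ell^B|^4\lesssim1 .
$$

Let $G^B\sim N(0,\Sigma_B)$. Smooth a 1-Lipschitz function $\phi$ at scale $r$, and replace the $X_j$ one at a time by Gaussians with the same covariances. Taylor's formula gives

$$
|\mathbb E\phi(\ell^B)-\mathbb E\phi(G^B)|\lesssim r+\tau r^{-2}.
$$

Take $r=\tau^{1/3}$. Kantorovich–Rubinstein duality gives a coupling in which $Y=\ell^B-G^B$ has $\mathbb E|Y|\lesssim\tau^{1/3}$. By Hölder's inequality,

$$
\mathbb E|Y|^2\le(\mathbb E|Y|)^{2/3}(\mathbb E|Y|^4)^{1/3}\lesssim\tau^{2/9}=\beta^4 .
$$

Choose these couplings independently of each other and of $s_K$, and put $G=\sum_BG^B$. The differences are independent and centered, so $\|G-\ell\|^2\lesssim\beta^2$.

**Projection.** All tensors below have coefficients in the Hilbert space of square-integrable functions of $s_K$. For a symmetric tensor $T$ of order $m$ over $\mathcal H$, define

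$$
I_m(T)=\frac1{\sqrt{m!}}\sum_{j_1,\dots,j_m\ \text{distinct}}T_{j_1\dots j_m}(s_{j_1},\dots,s_{j_m}).
$$

The map $I_m$ is a contraction. It is an isometry on tensors that vanish whenever two indices coincide. Different orders have orthogonal ranges.

The Hoeffding decomposition writes $F=\sum_mI_m(T_m)$, where each $T_m$ vanishes on coinciding indices. From the definition, $\Delta F=\sum_{m\ge1}\sqrt m\,(\mathrm{id}\otimes I_{m-1})T_m$. Hence

$$
\|\Delta F\|^2=\sum_mm\|T_m\|^2,\qquad \|(1-P)\Delta F\|^2=\sum_mm\|((1-P)\otimes\mathrm{id})T_m\|^2 .
$$

The projection $1-P^{\otimes m}$ is at most the sum of the $m$ projections that apply $1-P$ in one position. By the symmetry of $T_m$,

$$
\Big\|F-\sum_mI_m(P^{\otimes m}T_m)\Big\|\le\|(1-P)\Delta F\| . \tag{11}
$$

Let $U:\mathbb R^k\to\mathcal H$ be the isometry $Uz=\sum_iz_ie_i$, and write $P^{\otimes m}T_m=U^{\otimes m}t_m$. Let $\chi_m(z)=(m!)^{-1/2}\langle t_m,{:}z^{\otimes m}{:}\rangle$ be the Hermite polynomial with coefficient tensor $t_m$, where the colons denote the Wick product. Put $\chi=\sum_m\chi_m$. Then

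$$
\|\nabla_z\chi\|^2=\sum_mm\|t_m\|^2\le\|\Delta F\|^2 .
$$

**Comparison.** We claim that

$$
\|I_m(U^{\otimes m}t_m)-\chi_m(G)\|\lesssim m\beta\|t_m\| . \tag{12}
$$

Expand the first function over tuples of sources, and the second over tuples of blocks using $G=\sum_BG^B$. In each, delete the terms in which two positions belong to the same block. In both cases the deleted part has squared norm at most

$$
\binom m2\Big\|\sum_B\Sigma_B\otimes\Sigma_B\Big\|\,\|t_m\|^2\lesssim m^2\beta^2\|t_m\|^2 .
$$

Here we used the contraction property of $I_m$ and the Wiener–Itô isometry, respectively.

Wick products over distinct blocks are ordinary products. So what remains is one and the same multilinear polynomial, evaluated at $(\ell^B)_B$ and at $(G^B)_B$.

Now treat each block, together with its Gaussian, as one independent variable. Let $I'_m$ be the corresponding contraction. The two remaining functions are $I'_m(V^{\otimes m}t_m)$ and $I'_m(V'^{\otimes m}t_m)$, where $Vz=(z\cdot\ell^B)_B$ and $V'z=(z\cdot G^B)_B$. Both $V$ and $V'$ are isometries, so

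$$
\|V^{\otimes m}-V'^{\otimes m}\|\le m\|V-V'\|\le m\|\ell-G\| .
$$

This proves (12).

Sum (12) over $m\le N$. By the Cauchy–Schwarz inequality the total is $O(N\beta)\|\Delta F\|$. In each expansion, the orders above $N$ contribute at most $N^{-1/2}\|\Delta F\|$. Take $N=\lceil\beta^{-2/3}\rceil$ and combine with (11). ∎

## Appendix B. Stable states near the onset of learning

We prove Theorem 3. Throughout, $\delta$ is small enough in terms of the source. In particular $\lambda_P$ is bounded below. Write $f_j=f(s_j)$ and $q=\mathbb Ef^4-3$. There is $\gamma>0$, independent of $d$, such that $H\ge\lambda+\gamma$ on the orthogonal complement of $1,f_1,\dots,f_d$.

**Reduction.** The softmax is unchanged by a common shift of its arguments. Hence $(H+\lambda_P)(A_1+A_2)=0$, and $A=(a,-a)$. The action becomes $\mathcal E(a)+\lambda_P\|a\|^2-\frac14\operatorname{Var}(\tanh a)$. Put $m=\mathbb E\tanh a$ and

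$$
F(x)=\tfrac14(\tanh x-m)\operatorname{sech}^2x-\lambda_Px .
$$

Stability gives

$$
Ha=F(a),\qquad \mathcal E(\psi)-\mathbb E[F'(a)\psi^2]+\tfrac14\big(\mathbb E[\psi\operatorname{sech}^2a]\big)^2\ge0 . \tag{13}
$$

Uniformly in $x$, we have $F'(x)\le\lambda+\delta+O(|m|)$ and

$$
F'(x)=\lambda+\delta+O(x^2+m^2),\qquad F''(x)=O(|x|+|m|),\qquad F'''(x)=-2+O(|x|+|m|).
$$

**Amplitude.** Let $V=\operatorname{Var}a$. Pair the equation with $a$, and use that $x\operatorname{sech}^2x$ is 1-Lipschitz. This gives

$$
(\tfrac14-\delta)V+\lambda_P(\mathbb Ea)^2\le\tfrac14\sqrt{V\operatorname{Var}(\tanh a)} .
$$

The right side is at most $V/4$, so $(\mathbb Ea)^2\lesssim\delta V$. There is an absolute $c_0>0$ with $\tanh^2x\le x^2/(1+c_0x^2)$. By Jensen's inequality,

$$
(1-4\delta)^2V\le\operatorname{Var}(\tanh a)\le\frac{(1+O(\delta))V}{1+c_0\|a\|^2}.
$$

It follows that $\|a\|^2\lesssim\delta$ and $|\mathbb Ea|\lesssim\delta$.

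Since $|Ha|\lesssim|a|+|m|$ and $|m|\le\|a\|$, inequality (4) gives $\|a\|_p\lesssim\|a\|$. Also $\|f\|_p\lesssim1$. Testing (13) with $\psi=f_1$ gives $0\le-\delta+O(\|a\|^2)$, so $\|a\|^2\gtrsim\delta$.

Finally, $(H-\lambda)a$ is the constant $-m/4$ plus a function of norm $O(\delta^{3/2})$. The gap $\gamma$ now gives (9).

**Two sources.** Fix $i\ne j$ with $(b_i,b_j)\ne0$. Put $a_0=\mathbb E_i\mathbb E_ja$, $Z=a-a_0$ and $\iota=\|Z\|$. Then $0<\iota\lesssim\sqrt\delta$ and $\iota_i,\iota_j\le\iota$. Write

$$
Z=\psi_if_i+\psi_jf_j+h,
$$

where $\psi_i,\psi_j$ depend only on the other sources, and $h$ is orthogonal to $1,f_i,f_j$ as a function of $(s_i,s_j)$.

Apply Lemma 1 to the resampling differences, as in the proof of Lemma 3. Since $\xi=0$, we get $\|a-\mathbb E_la\|_p\lesssim\iota_l$. Hence $Z$, $\psi_i$, $\psi_j$ and $h$ have all their $L^p$ norms $O(\iota)$.

Put $\omega=|a|+|a_0|+|m|$, whose $L^p$ norms are $O(\sqrt\delta)$. The remainder $r=F(a)-F(a_0)-F'(a_0)Z$ satisfies

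$$
r=\tfrac12F''(a_0)Z^2-\tfrac13Z^3+O(\omega|Z|^3),\qquad \|r\|\lesssim\sqrt\delta\,\iota^2 .
$$

Pairing (13) with $h$ gives $\mathcal E(h)=\mathbb E[F'(a_0)h^2]+\mathbb E[rh]$. Since $\mathcal E(h)\ge(\lambda+\gamma)\|h\|^2$ and $F'\le\lambda+\gamma/2$, we get

$$
\|h\|\lesssim\sqrt\delta\,\iota^2 . \tag{14}
$$

Let $L=H+\lambda-F'(a_0)$ act on functions of the other sources. Its potential is bounded and has $L^p$ norms $O(\delta)$. The $f_l$-component of (13) is

$$
L\psi_l=\mathbb E_i\mathbb E_j[f_lr],\qquad l\in\{i,j\}. \tag{15}
$$

Thus $\|H\psi_l\|\lesssim\delta\iota$, and $\|\psi_l-b_l\|\lesssim\delta\iota$ by (1). With $X=b_if_i+b_jf_j$, it follows that $\|Z-X\|\lesssim\delta\iota$ and $\|X\|=\iota(1+O(\delta))$.

Let $\nu$ be the lowest eigenvalue of $L$, with normalized eigenfunction $\eta$. Lemma 1 gives $\|\eta\|_p\lesssim1$. The Rayleigh quotients of $1$ and $\eta$ then give $|\nu|\lesssim\delta$. Hence $\|H\eta\|\lesssim\delta$, and $\|\eta-1\|\lesssim\delta$ for a suitable choice of sign.

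Pair (15) with $\eta$. All third moments of $(f_i,f_j)$ vanish, so the quadratic part of $r$ contributes only through $h$. By (14) this contribution is $O(\sqrt\delta\,\iota^3)$. Therefore

$$
\nu\,\big(b_l+O(\delta\iota)\big)=-\tfrac13\mathbb E[f_lX^3]+O(\sqrt\delta\,\iota^3).
$$

Choosing the larger of $|b_i|,|b_j|$ shows that $\nu=O(\iota^2)$. Thus

$$
\nu b_l+\tfrac13\mathbb E[f_lX^3]=O(\sqrt\delta\,\iota^3),\qquad l\in\{i,j\}. \tag{16}
$$

Next test (13) with $\psi=\phi\eta$, where $\phi$ is a unit vector in the span of $f_i,f_j$. We have $\mathcal E(\psi)-\mathbb E[F'(a_0)\psi^2]=\nu$ and

$$
F'(a)-F'(a_0)=F''(a_0)Z-Z^2+O(\omega Z^2).
$$

The term linear in $Z$ again contributes only through $h$. Also $\mathbb E[\psi\operatorname{sech}^2a]=O(\sqrt\delta\,\iota)$, because $\psi$ is orthogonal to functions of $a_0$. Hence

$$
\nu+\mathbb E[\phi^2X^2]\ge-O(\sqrt\delta\,\iota^2). \tag{17}
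$$

**The two regimes.** Write $\hat X=X/\|X\|=f_i\cos\alpha+f_j\sin\alpha$, and take $\phi=-f_i\sin\alpha+f_j\cos\alpha$. By independence,

$$
\mathbb E[\hat X^3\phi]=-\frac q4\sin4\alpha,\qquad \mathbb E[\hat X^2\phi^2]-\frac13\mathbb E\hat X^4=-\frac q3\cos4\alpha .
$$

The component of (16) along $\phi$ gives $\sin4\alpha=O(\sqrt\delta)$. Its component along $\hat X$ gives $\nu=-\frac13\|X\|^2\,\mathbb E\hat X^4+O(\sqrt\delta\,\iota^2)$. Substituting in (17) gives $q\cos4\alpha\le O(\sqrt\delta)$.

If $q>0$, then $\alpha$ is within $O(\sqrt\delta)$ of an odd multiple of $\pi/4$. Fixing $i$ with $b_i\ne0$, we get $|b_j|=|b_i|(1+O(\sqrt\delta))$ for every $j$. It follows that every influence is $O(\sqrt{\delta/d})$. Apply Theorem 1 with $\theta$ a suitable multiple of $d^{-1/2}$. Then $K$ is empty, and for large $d$ the spectral interval contains only $\lambda$. For bounded $d$ the approximation bound is trivial. This proves (i).

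If $q<0$, then $\alpha$ is within $O(\sqrt\delta)$ of a multiple of $\pi/2$. When the $|b_j|$ are sorted in decreasing order, each is therefore $O(\sqrt\delta)$ times the previous one. Summing their squares proves (ii). ∎
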